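# A sharp M/ln M law for the worst-case outage fit of deterministic reservation against benchmarks with k outages

Claude

*Autonomous unpublished manuscript*

***Abstract*—The outage fit of Chouayakh and Destounis counts the constraints that an online reservation algorithm violates. We determine how small it can be when the algorithm must have regret at most $R$ over $T$ slots against every fixed reservation with at most $k$ outages. We consider convex costs, a fixed Slater margin, and $M$ convex constraints, each with one unknown scalar per slot whose coefficient is bounded away from zero. Let $R=T^a$ and $k=\lfloor T^c\rfloor$, with $1/2<a<1$ and $0<c<1$. As $T\to\infty$ and then $M\to\infty$, the optimal worst-case outage fit of deterministic algorithms is $(1+o(1))\frac{M}{\ln M}k\ln\frac TR$. For randomized algorithms facing an oblivious adversary it is $(1+o(1))k\ln\frac TR$. If the benchmark may fail in any fixed positive fraction of the slots, every no-regret algorithm can be made to fail in almost all slots.**

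***Index Terms*—Online convex optimization, resource reservation, outage fit, lower bounds, randomization.**

## I. Introduction

An edge network reserves resources before it sees demands and channel conditions, and even a small shortfall interrupts service. Chouayakh and Destounis [1] therefore proposed to count violated constraints, a metric they call the *outage fit*. Under a Slater condition, they state bounds of $O(T^{3/4})$ on the static regret and $O(T^{7/8})$ on the outage fit of a deterministic algorithm.

This comparison is uneven, because the algorithm may fail many times and the benchmark may never fail. The experiments in [1, Sec. V] show the effect: one demand peak makes the static benchmark expensive from then on. A more demanding benchmark is allowed $k$ outages, so that it can ignore the worst peaks. We ask how far the static guarantee of [1] can be strengthened in this direction.

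Yeh et al. [2] introduced this benchmark in conformal risk control. For a scalar decision and one monotone constraint, they bound both the regret and the number of violations by $O(\sqrt{T(k+1)})$, without a Slater condition.

Long-term budgets have been studied for longer. Mannor et al. [3] showed that no regret is incompatible with matching the benchmark's budget, and Immorlica et al. [4] obtained logarithmic competitive ratios. Building on [5], Sarkar et al. [6] achieve $O(\sqrt T)$ regret with consumption $O(B\log T)+\widetilde O(\sqrt T)$ for a convex constraint with budget $B$, and give matching lower bounds.

An outage probability is linear in the distribution of the decision, so these works suggest the order $k\log T$ for randomized algorithms. They do not settle the deterministic case. For a convex metric, one can replace a random decision by its mean at no loss. The outage fit is not convex, and we show that determinism has a price that grows with the network. Our contributions are the following.

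1) We prove lower bounds using only demand constraints at $M$ locations. Asymptotically, deterministic algorithms need $\frac{M}{\ln(2M+1)}k\ln\frac TR$ outages.

2) We give a deterministic algorithm that matches this bound for large $k$, including its leading constant as $M\to\infty$. It needs only one bit of feedback per constraint. It covers the demand and link constraints of [1] when transmit powers are bounded away from zero.

3) We show that for randomized algorithms the corresponding constant tends to $1$. The worst-case price of determinism is therefore $(1+o(1))M/\ln M$.

## II. System Model and Problem Formulation

### A. Model components

In each slot $t=1,\dots,T$, the algorithm chooses a reservation $x^t$ from a known compact convex set $\Omega$ of dimension $n\ge1$ and diameter $D$. A cost $f^t$ and constraints $g_1^t,\dots,g_M^t$ are then revealed. The input sequence may depend on the algorithm but not on its random choices. For deterministic algorithms this is no restriction.

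### B. Cost function

Each $f^t$ is convex and $G$-Lipschitz. We choose the unit of cost so that $GD\le1$. Thus each cost varies by at most $1$ over $\Omega$.

### C. Constraints

The constraints have the form
$$g_i^t(x)=h_i(x)-b_i^t\,q_i(x),\qquad b_i^t\in[0,1].\tag{1}$$
Here $h_i$ is convex and Lipschitz, $q_i$ is affine, and both are known. They satisfy $0\le h_i\le q_i$ and $0<q_0\le q_i\le1$ on $\Omega$. Only the scalar $b_i^t$ is unknown.

An *outage* occurs when $g_i^t(x)>0$; as in [1, Lemma 1], equality counts as service. Equivalently, the *load* $\ell_i(x)=h_i(x)/q_i(x)\in[0,1]$ exceeds $b_i^t$.

With bounded demands and channel gains, the constraints of [1] take the form (1) after rescaling. A demand constraint has $q_i=1$. A link constraint $w\le b_w\log_2(1+\alpha^tp)$ is equivalent to $2^{w/b_w}-1-\alpha^tp\le0$, so $q_i$ is proportional to the power $p$. This is why powers must be bounded away from zero.

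We keep the Slater condition of [1].

**Assumption 1.** *There are $\epsilon\in(0,1]$ and a possibly unknown $x^\circ\in\Omega$ such that $g_i^t(x^\circ)\le-\epsilon$ for all $i,t$.*

Our lower bounds use the *box network*
$$\Omega=[0,1]^M,\qquad g_i^t(x)=d_i^t-x_i,\qquad d_i^t\in[0,1/2],\qquad G=M^{-1/2}.$$
It satisfies all the conditions above with $q_0=1$, $\epsilon=1/2$ and $x^\circ=(1,\dots,1)$.

## III. Design Objectives

Let $o^t(x)=\sum_i\mathbb 1\{g_i^t(x)>0\}$.

- **Outage fit:** The algorithm incurs $\mathrm{OutageFit}^T=\sum_to^t(x^t)$. A fixed reservation $u$ incurs $\mathrm{Out}(u)=\sum_to^t(u)$.

- **Regret against $k$ outages:**
$$\mathrm{Reg}_k^T=\sum_{t=1}^Tf^t(x^t)-\min_{u\in\Omega:\ \mathrm{Out}(u)\le k}\ \sum_{t=1}^Tf^t(u).$$
The static regret of [1] is the case $k=0$.

**Definition 1.** *A $(k,R)$-algorithm satisfies $\mathbb E\,\mathrm{Reg}_k^T\le R$ on every admissible input sequence.*

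A $(k,R)$-algorithm is also a $(k',R)$-algorithm for every $k'\le k$. Throughout, $\Lambda=\ln(T/R)$.

**Theorem 1.** *Let $R=T^a$ and $k=\lfloor T^c\rfloor$, with $1/2<a<1$ and $0<c<1$. Fix the network and $\epsilon$, and let $T\to\infty$. The optimal worst-case value of $\mathbb E\,\mathrm{OutageFit}^T/(k\Lambda)$ over $(k,R)$-algorithms satisfies the following bounds.*

| Algorithms | $\liminf$ on the box network, $M\ge3$ | $\limsup$ on every network of Section II |
|---|---|---|
| Deterministic | $\ge\dfrac{M}{\ln(2M+1)}$ | $\le(1+o_M(1))\dfrac{M}{\ln M}$ |
| Randomized | $\ge1-\dfrac{1+\ln(M+1)}{M}$ | $\le1$ |

*The term $o_M(1)$ depends only on $M$ and $q_0$, and tends to zero as $M\to\infty$ with $q_0$ fixed.*

## IV. Lower Bounds

The adversary visits the locations in cyclic order. At each visit it makes one location expensive and sends a demand spike whenever the algorithm is likely to be unprepared. If the algorithm stays protected for too long, the adversary stops, and a benchmark that ignores the latest spikes wins. Stopping arguments of this kind appear in [3], [4] and [7, Thm. 4.4]. The cyclic order produces the dependence on $M$.

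**Lemma 1.** *Let $r>1$ and $\theta\in[0,1)$, and let $m,\nu$ be positive integers with $m\nu\le T$. Suppose that*
$$\Delta:=(1-\theta)(m-k)-\frac{k+1+\theta m}{r-1}-\frac{m}{(r-1)(r^M-1)}>2\nu\sqrt M\,r^{\nu-1}R.\tag{2}$$
*Then every $(k,R)$-algorithm on the box network has an input with $\nu(k+1)$ slots in each of which its outage probability exceeds $\theta$.*

*Proof.* Let $\eta=1/(2\nu)$. Phase $j=1,\dots,\nu$ targets the location $i_j\equiv j\pmod M$. Define
$$u_i^j=\eta\cdot\#\{l<j:i_l=i\},\qquad a_j=r^{j-\nu}/\sqrt M.$$
In phase $j$, write $i=i_j$ and use the cost $f^t(x)=a_j[x_i-u_i^j]^+$. If, given the input so far,
$$\Pr(x_i^t<u_i^j+\eta)>\theta,$$
send a spike $d_i^t=u_i^j+\eta\le1/2$. All other demands are zero.

The phase ends at its $(k+1)$-th spike. If its first $m$ slots contain at most $k$ spikes, the construction halts instead. After halting, or after phase $\nu$, all costs and demands are zero. The construction uses only probabilities, so it defines a fixed input sequence. It suffices to show that it never halts.

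Suppose it halts in phase $j$. The reservation $u^j$ covers every spike of the earlier phases, so $\mathrm{Out}(u^j)\le k$. We bound the expected regret against $u^j$ from below.

In a slot of any phase $l$ without a spike, the algorithm's expected cost is at least $(1-\theta)a_l\eta$. In a slot with a spike, its cost is nonnegative. Since $u^j$ pays nothing in phase $j$, that phase contributes at least $a_j\eta(1-\theta)(m-k)$.

In a phase $l<j$, the reservation $u^j$ pays $a_l\eta(1+c_l)$ per slot, where $c_l=\lfloor(j-1-l)/M\rfloor$. The phase has at most $m$ slots and exactly $k+1$ spikes. It therefore contributes at least $-a_l\eta(k+1+\theta m+mc_l)$. Moreover,
$$\sum_{l<j}r^{l-j}\le\frac1{r-1},\qquad \sum_{l<j}r^{l-j}c_l\le\sum_{p\ge1}\ \sum_{s>pM}r^{-s}=\frac1{(r-1)(r^M-1)}.$$
The expected regret is thus at least $a_j\eta\Delta\ge a_1\eta\Delta>R$, a contradiction. □

**Theorem 2.** *Fix $M$, consider $(k,R)$-algorithms on the box network, and let $T\to\infty$. In (i) and (ii), assume that $\Lambda\to\infty$ and $(k+1)\Lambda=o(T)$.*

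*(i) Every deterministic algorithm has an input with*
$$\mathrm{OutageFit}^T\ge(1-o(1))\frac{M}{\ln(2M+1)}(k+1)\Lambda.$$

*(ii) If $M\ge3$, every randomized algorithm has an input with*
$$\mathbb E\,\mathrm{OutageFit}^T\ge\Big(1-\frac{1+\ln(M+1)}M-o(1)\Big)(k+1)\Lambda.$$

*(iii) If $k\ge pT$ for a fixed $p>0$ and $R=o(T)$, every randomized algorithm has an input on which the expected number of slots with an outage is $(1-o(1))T$. This holds even for $M=1$.*

*Proof.* Define
$$\theta^*(r)=1-\frac1r-\frac1{r(r^M-1)}.$$
Fix $r>1$, $0\le\theta<\theta^*(r)$ and $\zeta\in(0,1)$. Take $\nu=\lfloor(1-\zeta)\Lambda/\ln r\rfloor$ and $m=\lfloor T/\nu\rfloor$. Then $k+1=o(m)$, so
$$\frac\Delta m\to\frac r{r-1}\big(\theta^*(r)-\theta\big)>0.$$
The right side of (2) is $O(m\Lambda^2e^{-\zeta\Lambda})=o(m)$. Hence Lemma 1 applies for large $T$, however small $\zeta$ is.

For (i), take $\theta=0$ and $r=(2M+1)^{1/M}$. Then $r-1\ge\ln r>1/M$, so $(r-1)(r^M-1)>2$ and $\theta^*(r)>0$. For a deterministic algorithm, a positive outage probability equals one.

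For (ii), take $r=e^z$ with $z=\ln(M^2+1)/M$. Then $\theta^*(r)\ge z-z^2/2-M^{-2}$, and so
$$\frac{\theta^*(r)}{\ln r}\ge1-\frac z2-\frac1M\ge1-\frac{1+\ln(M+1)}M>0.$$
The expected outage fit is at least $\theta\nu(k+1)$. Let $\theta\uparrow\theta^*(r)$.

For (iii), fix $\zeta\in(0,1)$ and choose instead
$$\nu=\lceil1/p\rceil,\qquad m=\lfloor T/\nu\rfloor,\qquad\theta=1-\zeta,\qquad r=1+6/\zeta^2.$$
Apply Lemma 1 with $k'=\lfloor(1-\zeta)m\rfloor\le k$ in place of $k$. We have $\Delta\ge\zeta^2m-3m/(r-1)=\zeta^2m/2$, while the right side of (2) is $o(T)$. The expected number of slots with an outage is at least $\theta\nu(k'+1)\ge(1-\zeta)^2(T-\nu)$. Let $\zeta\downarrow0$. □

## V. Online Algorithms

### A. A deterministic algorithm

One might expect $M$ constraints to cost a factor $M$, and the logarithm in Theorem 2(i) to be a weakness of the construction. We now show that no adversary can remove it.

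Whenever constraint $i$ fails in slot $s$, the algorithm records its own load $y_{i,s}=\ell_i(x^s)$ and a weight $w_{i,s}>0$. Sums involving these symbols range over recorded outages only.

The *frontier* $\beta_i^t$ is the $(k+1)$-th smallest load recorded for constraint $i$ before slot $t$. It equals $1$ if there are at most $k$ records. A frontier of this kind is also used in [2]. We define the *credit* as the value of a weighted median problem:
$$\Gamma_i^t=\min_{0\le v\le\beta_i^t}\sum_{s<t}w_{i,s}|v-y_{i,s}|,\qquad\Gamma^t=\sum_i\Gamma_i^t,\qquad\kappa^t=\frac{R+q_0\Gamma^t}8.\tag{3}$$
The credit measures savings relative to every admissible benchmark. Through $\kappa^t$, the algorithm spends these savings on stronger reactions to later outages.

Define a penalty and a barrier by
$$P^t(x)=\sum_i\sum_{s<t}w_{i,s}\big(h_i(x)-y_{i,s}q_i(x)\big),$$
$$B^t(x)=-\sum_i\Big[\ln\big(\beta_i^tq_i(x)-h_i(x)\big)+\ln q_i(x)\Big],$$
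with $B^t(x)=+\infty$ if an argument of a logarithm is nonpositive. Fix any $x^0\in\Omega$, and let
$$\Phi^t(x)=\frac{\sqrt T}{2D^2}\|x-x^0\|^2+\sum_{s<t}f^s(x)+P^t(x)+\frac{\kappa^t}{\sqrt k}B^t(x).\tag{4}$$

**Algorithm 1** (Deterministic reservation). For $t=1,\dots,T$:

1. Reserve $x^t=\arg\min_{x\in\Omega}\Phi^t(x)$.
2. Observe $f^t$ and which constraints failed.
3. For each failed constraint $i$, record
$$y_{i,t}=\ell_i(x^t),\qquad w_{i,t}=\frac{\kappa^t}{k(\beta_i^t-y_{i,t})}.$$

Following the leader with a barrier regularizer is a standard method [8]. The new ingredients are the weights, the credit (3), and the counting argument in Lemma 4.

Every frontier $\beta_i^t$ is at least some $b_i^s$, so
$$\beta_i^tq_i(x^\circ)-h_i(x^\circ)\ge\epsilon.\tag{5}$$
Thus $\Phi^t$ is finite at $x^\circ$. It is also lower semicontinuous and strongly convex, so its minimizer exists and satisfies $\ell_i(x^t)<\beta_i^t$. Frontiers are nonincreasing in $t$. Consequently $\Gamma_i^t$, $\kappa^t$ and $B^t\ge0$ are nondecreasing.

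For the rest of this subsection, assume that
$$4\sqrt T\le R\le T,\qquad k\ge k_0:=\Big(\frac{400ML}{q_0}\Big)^2,\qquad\text{where }L=\ln\frac T{\epsilon q_0}.\tag{6}$$
Let $N^t$ be the number of outages in slots $1,\dots,t$, and let $S^t$ be their total weight.

**Lemma 2.** *For every $t\le T$ and $x\in\Omega$,*
$$\sum_{s\le t}\big(f^s(x^s)-f^s(x)\big)\le\sqrt T+P^{t+1}(x)+\kappa^{t+1}\Big(\frac{B^{t+1}(x)}{\sqrt k}+\frac{2N^t}{k^{3/2}}\Big).$$

*Proof.* Fix a slot $s$. Put $\tau=\kappa^s/\sqrt k$ and $\varphi(z)=z-1-\ln z\ge0$. On the convex set where $\Phi^s$ is finite, define
$$z_i(x)=\frac{\beta_i^sq_i(x)-h_i(x)}{\beta_i^sq_i(x^s)-h_i(x^s)},\qquad z_i'(x)=\frac{q_i(x)}{q_i(x^s)},$$
$$Q(x)=\frac{\sqrt T}{2D^2}\|x-x^s\|^2+\tau\sum_i\big[\varphi(z_i(x))+\varphi(z_i'(x))\big].$$

The function $\Phi^s-Q$ is convex. Indeed, the quadratic terms differ by an affine function, $-\ln z-\varphi(z)=1-z$, and $z_i,z_i'$ are concave. Also $Q(x)=O(\|x-x^s\|^2)$ near $x^s$, because $h_i$ and $q_i$ are Lipschitz. Since $x^s$ minimizes $\Phi^s$, all directional derivatives of $\Phi^s-Q$ at $x^s$ are nonnegative. Therefore
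$$\Phi^s(x)\ge\Phi^s(x^s)+Q(x).\tag{7}$$

We use $Q$ to absorb the terms added in slot $s$. First,
$$f^s(x)+\frac{\sqrt T}{2D^2}\|x-x^s\|^2\ge f^s(x^s)-\frac1{2\sqrt T}.$$
Second, an outage of constraint $i$ adds the penalty
$$w_{i,s}\big(h_i(x)-y_{i,s}q_i(x)\big)=\tau\,\frac{q_i(x^s)}{\sqrt k}\big[(z_i'-1)-(z_i-1)\big].$$
For $|\alpha|\le1/2$, minimizing over $z>0$ gives
$$\alpha(z-1)+\varphi(z)\ge\ln(1+\alpha)-\alpha\ge-\alpha^2.$$
Hence the penalty plus $\tau[\varphi(z_i)+\varphi(z_i')]$ is at least $-2\tau/k$.

The barrier term in (4) does not decrease from one slot to the next. Together with (7), this gives
$$\min\Phi^{s+1}\ge\min\Phi^s+f^s(x^s)-\frac1{2\sqrt T}-\frac{2\kappa^s}{k^{3/2}}\,o^s(x^s).$$
Sum over $s\le t$, and use $\min\Phi^1\ge0$ and $\min\Phi^{t+1}\le\Phi^{t+1}(x)$. □

**Lemma 3.** *If $N^t\le k^{3/2}/2$, then $S^t\le3T/\epsilon$ and $\kappa^{t+1}\le T$. If $N^T\le k^{3/2}/2$, then also $\mathrm{Reg}_k^T\le R$.*

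*Proof.* We omit the superscript $t+1$. Since $y_{i,s}>b_i^s$, Assumption 1 gives $-P(x^\circ)\ge\epsilon S^t$. The load $\ell_i(x^\circ)$ lies below $\beta_i$ and below every load recorded for $i$, so we also have $-P(x^\circ)\ge q_0\Gamma$. By (5) and (6), $B(x^\circ)\le ML\le\sqrt k$.

Apply Lemma 2 at $x^\circ$, where its left side is at least $-T$. We obtain
$$\frac{\epsilon S^t}2+\frac{q_0\Gamma}2\le T+\sqrt T+2\kappa\le\frac{3T}2+\frac{q_0\Gamma}4.$$
Thus $S^t\le3T/\epsilon$ and $q_0\Gamma\le6T$, which gives $\kappa\le T$.

Now let $t=T$ and $\mathrm{Out}(u)\le k$, and put $v_i=\ell_i(u)$. Every record with $y_{i,s}\le v_i$ is also an outage of $u$. There are therefore at most $k$ such records over all constraints, and in particular $v_i\le\beta_i$. Each such record satisfies
$$w_{i,s}(v_i-y_{i,s})\le w_{i,s}(\beta_i^s-y_{i,s})\le\kappa/k.$$
Using the identity $z=2[z]^+-|z|$, we get
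$$P(u)=\sum_iq_i(u)\sum_sw_{i,s}(v_i-y_{i,s})\le2\kappa-q_0\Gamma.$$

Take $x=(1-1/T)u+x^\circ/T$. Its total cost exceeds that of $u$ by at most $1$. Convexity and $P(x^\circ)\le0$ give $P(x)\le2\kappa-q_0\Gamma/2$. Concavity, $v_i\le\beta_i$ and (5) give $\beta_iq_i(x)-h_i(x)\ge\epsilon/T$, so $B(x)\le ML\le\sqrt k$. By Lemma 2, the regret against $u$ is at most
$$1+\sqrt T+4\kappa-\frac{q_0\Gamma}2=1+\sqrt T+\frac R2\le R.\qquad\square$$

The next lemma is the core of the upper bound. An outage either can be charged to the credit, which all constraints share, or has a large weight compared with earlier outages of its own constraint. The parameters $A$ and $H$ appear only in the analysis.

**Lemma 4.** *Suppose that $S^t\le3T/\epsilon$ and $\kappa^{t+1}\le T$. Then, for all $A\ge2$ and $H>1$,*
$$N^t\le\frac{60Ak}{q_0}\log_2\frac{16T}R+M\Big(k+1+\frac{kH}A\Big)\log_H\frac{24AHT}{\epsilon R}.\tag{8}$$

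*Proof.* Fix a constraint $i$, and omit its index from loads, weights and frontiers. For an outage in slot $s\le t$, define
$$\delta_s=\beta^s-y_s,\qquad W_s=\sum_{j<s:\ y_j\ge\beta^s}w_j,\qquad C_s=\sum_{j<s:\ y_j\ge\beta^s}w_j(y_j-\beta^s).$$
By the definition of the frontier, these sums omit at most $k$ earlier records. Let $v_s\le\beta^{s+1}\le\beta^s$ attain the minimum that defines $\Gamma_i^{s+1}$. We distinguish three types of outage.

*Type 1: $v_s\ge y_s+\delta_s/2$.* The point $v_s$ is feasible in the definition of $\Gamma_i^s$, so
$$\Gamma_i^{s+1}\ge\Gamma_i^s+\frac{w_s\delta_s}2=\Gamma_i^s+\frac{\kappa^s}{2k}.\tag{9}$$

*Type 2: $v_s<y_s+\delta_s/2$ and $\delta_sW_s\ge\kappa^s/A$.* Here $v_s<\beta^s-\delta_s/2$. Keeping only the records counted in $W_s$ gives $\Gamma_i^{s+1}\ge C_s+\delta_sW_s/2$. Hence the interval
$$I_s=[C_s,\ C_s+\delta_sW_s/2]$$
lies in $[0,\Gamma_i^{s+1}]$ and has length at least $\kappa^s/(2A)$.

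These intervals have bounded overlap. Suppose that $j<s$ are both of type 2 and $y_j\ge\beta^s$. The records counted in $W_j$ then give
$$C_s\ge C_j+W_j(\beta^j-\beta^s)\ge C_j+W_j\delta_j,$$
so $I_j$ and $I_s$ are disjoint. Thus $I_s$ meets at most $k$ earlier intervals. Every point therefore lies in at most $k+1$ intervals of constraint $i$.

*Type 3: all other outages.* These satisfy $\delta_sW_s<\kappa^s/A$, so $w_s>AW_s/k$. Also $w_s\ge R/(8k)$, because $\delta_s\le1$. Hence
$$w_s\ge\frac AkW_s',\qquad\text{where }W_s'=\max\Big\{W_s,\frac R{8A}\Big\}\le\frac{3T}\epsilon.\tag{10}$$

We count types 1 and 2 over all constraints together. Divide the slots $1,\dots,t$ into epochs on which $\kappa^s\in[K,2K)$, for $K=R/8,R/4,\dots$. There are at most $\log_2(16T/R)$ epochs.

Let $e$ be the last slot of an epoch. It contains at most $M$ outages. Every other slot $s$ of the epoch has $\Gamma_i^{s+1}\le\Gamma_i^e$, and (3) gives $\sum_i\Gamma_i^e\le16K/q_0$. By (9), these slots contain at most $32k/q_0$ outages of type 1. By the length and overlap bounds, they contain at most
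$$\frac{(k+1)\cdot16K/q_0}{K/(2A)}=\frac{32A(k+1)}{q_0}$$
outages of type 2. Since $A\ge2$ and $k\ge\max\{4,M\}$, the three counts sum to at most $60Ak/q_0$. This gives the first term of (8).

We count type 3 separately for each constraint. Group these outages by the range $[V,HV)$ that contains $W_s'$, where $V=H^jR/(8A)$ and $j=0,1,\dots$. By (10), there are at most $\log_H\frac{24AHT}{\epsilon R}$ groups.

Suppose a group has $m$ members, and let $s$ be the last. At least $m-1-k$ of the others are counted in $W_s$, and each has weight at least $AV/k$. Hence $(m-1-k)AV/k<HV$, that is, $m<k+1+kH/A$. This gives the second term of (8). □

**Theorem 3.** *Under the model of Section II and condition (6), Algorithm 1 has $\mathrm{Reg}_k^T\le R$. Its outage fit is at most the right side of (8), for every $A\ge2$ and $H>1$.*

*Proof.* Condition (6) implies $T\ge16$, $16T/R\le T$ and $96T/R\le T^2$. For $A=H=2$, the right side of (8) is therefore at most
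$$\frac{174kL}{q_0}+7MkL\le\frac{200MkL}{q_0}-M\le\frac{k^{3/2}}2-M.$$
We show by induction that $N^t\le k^{3/2}/2-M$. This holds for $t=0$. If it holds for $t-1$, then $N^t\le k^{3/2}/2$, so Lemmas 3 and 4 give it for $t$. Both lemmas thus apply at $t=T$, with any $A$ and $H$. □

### B. A randomized algorithm

We combine exponential weights [9] with an exponentially growing multiplier, as in [5], [6]. Letting the temperature grow with the multiplier gives the leading constant $1$.

Shift the costs so that $0\le f^t\le1$. Fix $\rho\in(0,1/2]$ and set
$$J=n\ln\frac{2T}\epsilon,\qquad\gamma=\frac J{\rho k},\qquad\bar k=\frac{1+\rho}{1-\rho}\,k,\qquad\lambda^1=\frac R{4k}.$$

**Algorithm 2** (Randomized reservation). For $t=1,\dots,T$:

1. With $\tau^t=\lambda^t/\gamma$, draw $x^t\in\Omega$ with density proportional to $\exp\big(-\sum_{s<t}\psi^s(x)/\tau^t\big)$.
2. Observe the cost and the constraints. Set $\psi^t=f^t+\lambda^to^t$, and let $\mu^t$ be the mean of $o^t$ under that density.
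3. Set $\lambda^{t+1}=\lambda^t(1+\mu^t/\bar k)$.

**Theorem 4.** *Suppose that $k\ge MJ/\rho^2$ and $4\sqrt{TJ/\rho}\le R\le T$. Then Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{Reg}_k^T\le R,\qquad\mathbb E\,\mathrm{OutageFit}^T\le(\bar k+M)\ln\frac{8T}R.$$
*This holds for all continuous convex constraints $g_i^t\le1$ that satisfy Assumption 1, whether or not they have the form (1).*

*Proof.* For a fixed input, $\lambda^t$ and $\mu^t$ are deterministic. Let
$$Z^t=-\tau^t\ln\int_\Omega\exp\Big(-\sum_{s<t}\psi^s(x)/\tau^t\Big)dx,$$
where $dx$ is the uniform probability measure. By Jensen's inequality, raising the temperature cannot decrease this expression.

We have $e^{-z}\le1-z+z^2/2$ for $z\ge0$. Also $(\psi^t)^2\le2+2(\lambda^t)^2Mo^t$ and $\gamma M\le\rho$. Therefore
$$Z^{t+1}-Z^t\ge-\tau^t\ln\mathbb E\,e^{-\psi^t(x^t)/\tau^t}\ge\mathbb Ef^t(x^t)+(1-\rho)\lambda^t\mu^t-\frac\gamma{\lambda^1}.$$
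Now $Z^1=0$, $\lambda^t\mu^t=\bar k(\lambda^{t+1}-\lambda^t)$ and $T\gamma/\lambda^1\le R/4$. Summing gives
$$Z^{T+1}\ge\mathbb E\sum_tf^t(x^t)+(1+\rho)k(\lambda^{T+1}-\lambda^1)-\frac R4.\tag{11}$$

By convexity, every point of $\Omega^\circ=(1-\epsilon/2)x^\circ+(\epsilon/2)\Omega$ satisfies all the constraints. For any $u\in\Omega$, the set $(1-1/T)u+\Omega^\circ/T$ has measure $e^{-J}$. Its points violate only constraints that $u$ violates, and their total cost exceeds that of $u$ by at most $1$. Hence
$$Z^{T+1}\le\sum_tf^t(u)+1+\lambda^{T+1}\big(\mathrm{Out}(u)+\rho k\big).$$
Combining this with (11), we obtain
$$\mathbb E\sum_t\big(f^t(x^t)-f^t(u)\big)+\lambda^{T+1}\big(k-\mathrm{Out}(u)\big)\le1+\frac{5R}8\le R.$$
This proves the regret bound.

Taking $u=x^\circ$ gives $k\lambda^{T+1}\le T+R\le2T$. Since $\mu^t\le M$,
$$\sum_t\frac{\mu^t}{\bar k+M}\le\sum_t\ln\Big(1+\frac{\mu^t}{\bar k}\Big)=\ln\frac{\lambda^{T+1}}{\lambda^1}\le\ln\frac{8T}R.\qquad\square$$

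### C. Matching the bounds

*Proof of Theorem 1.* The lower bounds are Theorem 2(i) and (ii). The randomized upper bound is Theorem 4 with $\rho=1/\ln T$.

Condition (6) holds for large $T$, so Theorem 3 gives
$$\limsup_{T\to\infty}\frac{\mathrm{OutageFit}^T}{k\Lambda}\le\frac{60A}{q_0\ln2}+\frac{M(1+H/A)}{\ln H}.$$
For large $M$, choose $A=M/\ln^2M$ and $H=M/\ln^3M$. With $q_0$ fixed, the right side becomes
$$\Big(1+O\Big(\frac{\ln\ln M}{\ln M}\Big)\Big)\frac M{\ln M}.$$
For the remaining values of $M$, take $A=H=2$. □

These results show how far the static guarantee of [1] can be improved on a fixed network of Section II with a fixed Slater margin. Against the original benchmark, Algorithm 1 with $k=\lceil k_0\rceil$ has regret at most $4\sqrt T$ and outage fit $O(\log^3T)$. If one instead keeps the rates $O(T^{3/4})$ and $O(T^{7/8})$ of [1], the benchmark can be allowed $k=\Theta(T^{7/8}/\log T)$ outages. By Theorem 2, no larger order of $k$ is possible in general.

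## VI. Conclusion

In the regime of Theorem 1, each outage granted to the benchmark costs a randomized algorithm about $\ln(T/R)$ outages in the worst case. It costs a deterministic algorithm about $M/\ln M$ times as many. Both constants are asymptotically exact as $M$ grows.

The deterministic upper bound uses the form (1), and we have shown it to be sharp only for large $k$. We leave open the exact behavior for small $k$, and whether the $\ln M$ saving has an analogue for arbitrary convex constraints, with the dimension in place of $M$.
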